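\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[title]{appendix}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\COV}{\mathrm{COV}}
\newcommand{\cAI}{\mathrm{cAI}}
\newcommand{\cAIC}{\mathrm{cAIC}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf A short derivation of the conditional AIC for mixed-effects models, with a corrected remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng, Cadigan and Thorson proposed a conditional Akaike information criterion for mixed-effects models with arbitrary observations and multivariate normal random effects. Their main theorem states that its bias is $O(1/n)$, where $n$ is the cluster size. We derive the criterion in a few lines, by multiplying the estimating equations by the conditional score. The result is an exact identity, valid for any cluster size and any true distribution of the random effects. The stated order of the bias cannot be proved, because it is false. Under moment, design and consistency conditions we prove that the bias is $2d+O(T/n)$, where $T$ is the number of clusters and $d$ is the number of fixed-effect directions that the random effects can reproduce. Two correctly specified examples show that neither term can be removed. For fixed $T$, the stated order holds if and only if $d=0$.
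\end{abstract}

\noindent{\it Keywords:} Mixed-effects model; Model selection; Conditional likelihood; Effective degrees of freedom; Estimating equation; Bias correction

\section{Introduction}\label{sec:intro}

A mixed-effects model describes data $y$ through parameters $\theta$ and random effects (REs) $\Psi$. Usually $\theta$ is estimated from the marginal likelihood and $\Psi$ is predicted by its posterior mode. When the aim is to predict new data that share the realized REs, the fit is judged by the conditional Akaike information (cAI) of \citet{vaida2005}. A conditional AIC (cAIC) estimates the cAI by adding a penalty to minus twice the fitted conditional log-likelihood.

For Gaussian linear models with known variances, \citet{vaida2005} showed that the correct penalty is twice the degrees of freedom of \citet{hodges2001}. \citet{liang2008} and \citet{greven2010} allowed for an estimated RE covariance. Exact penalties are also known for Poisson and exponential responses \citep{lian2008,saefken2014}. For other generalized linear mixed models, \citet{donohue2011} and \citet{yu2012} gave approximations for growing clusters.

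\citet{zheng2024} proposed one formula for all observation types, and their Theorem~2 assigns it a remainder of order $1/n_t$ for clusters of size $n_t$. Their derivation expands the in-sample and out-of-sample log-likelihoods and neglects the difference between the nonlinear terms. It evaluates the linear term by differentiating expectations with respect to the true values. This step takes the fixed-effect estimator to be unbiased and imports a conditional bias expansion from \citet{zheng2023}. The remainder is then obtained from Stein's lemma and a covariance formula of \citet{zheng2021}. We know of no other proof.

Our derivation needs none of these steps. We solve the estimating equations for the estimation error and multiply by the conditional score. The shrinkage bias drops out, because it is constant given the true REs while the score has mean zero. Writing a penalty as a covariance with the score is an established idea \citep{konishi1996,efron2004}, and the linear part of our calculation is that of \citet{vaida2005} and \citet{donohue2011}. What we add is an exact treatment of the marginal likelihood estimator, a bound on the remainder that is uniform in the number of clusters, and two counterexamples.

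The counterexamples show that Theorem~2 of \citet{zheng2024} is false as stated, both for growing and for bounded clusters. We therefore do not prove that statement. We prove an exact form of it in the original generality, and the correct order of the remainder under further conditions.

Sec.~\ref{sec:meth} states these two results. Sec.~\ref{sec:examples} gives the counterexamples and compares them with the published simulations, and Sec.~\ref{sec:conc} discusses the limitations. The proofs are in the appendices. Appendix~\ref{app:exact} alone replaces the original derivation, and Appendix~\ref{app:rate} bounds the terms that it neglected.

\section{Methods}\label{sec:meth}

\subsection{Notation and conditional AIC}

As in Appendix~C of \citet{zheng2024}, split $\theta$ into the $p_c$ parameters $\phi$ of the conditional likelihood and the parameters $\tau$ of the RE model. Let $q$ be the length of $\Psi$, and write $\Theta=(\phi,\Psi)$ for the stacked column vector. The log-joint likelihood is
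\[
l_j=\log f(y|\phi,\Psi)+\log f(\Psi|\tau)=l_c(\Theta|y)+l_r(\tau,\Psi).
\]
The true REs $u$ have an arbitrary distribution $p(u)$, and $y$ has density $g(y|u)$. Let $\hat\theta=(\hat\phi,\hat\tau)$ be the maximum marginal likelihood estimator (MMLE), let $\hat\Psi$ maximize $l_j$ at $\hat\theta$, and put $\hat\Theta=(\hat\phi,\hat\Psi)$. The symbol $\E$ averages over everything random, including $u$.

\begin{definition}[\citealp{vaida2005}]
Let $y$ and $y^*$ be independent draws from $g(\cdot|u)$, given $u$. Then $\cAI=-2\,\E\{l_c(\hat\Theta(y)|y^*)\}$.
\end{definition}

The RE model is multivariate normal (MVN), with fitted mean $\hat m$ and fitted precision matrix $\hat Q=-\ddot l_r$. Put $\hat J=-\ddot l_j$. The dots denote Hessians in $\Psi$ at $(\hat\theta,\hat\Psi)$. The criterion of \citet{zheng2024} is
\begin{equation}\label{eq:cAIC}
\cAIC=-2\,l_c(\hat\Theta|y)+2p_c+2q-2\tr(\hat J^{-1}\hat Q).
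\end{equation}
Their Theorem~2, in the form reached at the end of their Appendix~C, asserts that
\begin{equation}\label{eq:claim}
\E(\cAIC)-\cAI=O(1/n_t)
\end{equation}
whenever $g(y|u)=f(y|\Theta_o)$ for some $\Theta_o=(\phi_o,\Psi_o)$ determined by $u$. Here $n_t$ is the size of cluster $t$, for $t=1,\dots,T$.

\subsection{Evaluation of conditional AIC}

Let $s=\nabla l_c(\Theta_o|y)$ be the conditional score and $\mathcal I=\E(ss^\top|u)$ its information matrix. Choose reference values $m$ and $Q>0$ for $\hat m$ and $\hat Q$. They may depend on $u$ but not on $y$, and when $\tau$ is known we take $m=\hat m$ and $Q=\hat Q$. In blocks corresponding to $(\phi,\Psi)$, set
\begin{gather*}
P=\diag(0,Q),\qquad M=\mathcal I+P,\qquad b=(0,\,Q(\Psi_o-m)),\\
J=\mathcal I_{\Psi\Psi}+Q,\qquad N=\diag(0,J^{-1}).
\end{gather*}
Let $\nabla l_j(\Theta)$ be the gradient of $l_j$ in $\Theta$ at $\tau=\hat\tau$, and let $U(\Theta)=l_c(\Theta|y)-\E\{l_c(\Theta|y^*)|u\}$. Define their linearization errors $r$ and $\rho$ by
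\begin{align}
\nabla l_j(\Theta)&=s-b-M(\Theta-\Theta_o)+r(\Theta),\label{eq:r}\\
U(\Theta)&=U(\Theta_o)+s^\top(\Theta-\Theta_o)+\rho(\Theta).\label{eq:rho}
\end{align}
Given $(y,u)$, draw $\Psi'$ from the fitted posterior $f(\Psi|y,\hat\theta)$, and let $\E'$ average over this draw only. Write $\Theta'=(\hat\phi,\Psi')$, $\hat r=r(\hat\Theta)$, $r'=r(\Theta')$ and $\bar r=\E'(r')$.

We assume the usual regularity throughout. The function $l_c$ is twice continuously differentiable, $\E(s|u)=0$, and $M$ and $\hat J$ are nonsingular. The estimate $\hat\phi$ is an interior point, at which the marginal density can be differentiated in $\phi$ under the integral. The terms whose expectations we take are integrable, and $\Psi'$ and $\nabla l_j(\Theta')$ have finite second moments under $\E'$.

Both the MMLE and the posterior mode solve equations in $\nabla l_j$. Substituting (\ref{eq:r}) into these equations, and the solution into (\ref{eq:rho}), gives the following identity (Appendix~\ref{app:exact}).

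\begin{theorem}\label{thm:exact}
Let $g(y|u)=f(y|\Theta_o)$, with $p(u)$ arbitrary, and let the RE model be MVN. Then
\begin{equation}\label{eq:exact}
\E(\cAIC)-\cAI=2\,\E(a)-2\,\E(R),
\end{equation}
where $a=\tr\{(M^{-1}-N)P\}$ lies in $[0,p_c]$, and
\begin{equation}\label{eq:R}
R=\rho(\hat\Theta)+s^\top N\hat r+s^\top(M^{-1}-N)\bar r+\tr(\hat J^{-1}\hat Q-J^{-1}Q).
\end{equation}
For a Gaussian linear mixed model with known $\tau$ and known error covariance, $R=0$.
\end{theorem}

The term $R$ collects the linearization and plug-in errors, which are the kinds of error that \citet{zheng2024} neglect. The term $a$ corresponds to the remainder that they retain. Indeed, Appendix~\ref{app:exact} shows that
\begin{equation}\label{eq:a}
a=\tr(QDVD^\top),\qquad D=-J^{-1}\mathcal I_{\Psi\phi},\qquad V=(M^{-1})_{\phi\phi}.
\end{equation}
In the Gaussian linear case $D=\partial\hat\Psi/\partial\phi^\top$ and $V$ is the model covariance of $\hat\phi$, so $-2a$ is their expression for the $O(1/n_t)$ term. They obtain its order by taking $V=O\{(Tn_t)^{-1}\}$. However, a fixed effect that has a matching RE, such as an intercept, has variance of order $1/T$ \citep[see][]{jiang2022}.

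To determine the true order we need an asymptotic setting. Let $n=\max_t n_t$. The constants $c,C>0$, and those implied by $O(\cdot)$, do not depend on $T$, $n$ or $u$. For random quantities $x_t$ indexed by cluster, write $x_t=O_*(\epsilon)$ if $T^{-1}\sum_t\E|x_t/\epsilon|^j$ is bounded for each $j\ge1$.

\begin{description}
\item[(C1) Observations.] Given $u$, the observations are independent. Cluster $t$ has log-likelihood $L_t(\eta_t)=\sum_i\ell_{ti}(\eta_t)$, where $\eta_t\in\mathbb R^k$, $k$ is fixed, and $(\eta_1,\dots,\eta_T)=W\Theta=X\phi+Z\Psi$ for known $X$ and $Z$. Each log-density $\ell_{ti}$ has four continuous derivatives, which commute with $\E(\cdot|u)$. At the true value $\eta_{o,t}$, the first three have uniformly bounded conditional moments of each order, $\E(\nabla\ell_{ti}|u)=0$, and
\[
K_t:=\COV(\nabla L_t|u)=-\E(\nabla^2L_t|u)\ge cnI.
\]
\item[(C2) Design.] The nonzero singular values of $W$ and $Z$ are at least $c$. The eigenvalues of $Q$ and $\hat Q$ lie in $[c,C]$, and $\E|\Psi_o-m|^2=O(T)$.
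\item[(C3) Consistency.] For both $\Theta=\hat\Theta$ and $\Theta=\Theta'$, the errors
\[
\delta=W(\Theta-\Theta_o),\qquad w=\hat Q(\Psi-\hat m)-Q(\Psi-m)
\]
satisfy $\delta_t=O_*(n^{-1/2})$ and $\E|w|^2=O(T/n)$. The fourth derivatives of $L_t$ and $\E(L_t|u)$, maximized in norm over the segment from $\eta_{o,t}$ to $\eta_{o,t}+\delta_t$, are $O_*(n)$. The nominal prediction variances satisfy $\E\tr(Z\hat J^{-1}Z^\top)=O(T/n)$.
\end{description}

In (C1), $\eta_t$ holds the linear predictor of the cluster together with any dispersion parameters and within-cluster slopes. The link function is part of $\ell_{ti}$, and no exponential family is required. REs may be correlated and shared between clusters. The bound on $K_t$ forces every $n_t$ to be of order $n$. Condition (C3) makes explicit the root-$n$ consistency on which a Taylor expansion at the true value relies. It assumes neither unbiasedness nor an expansion of any estimator. Appendix~\ref{app:rate} proves the next result.

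\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:exact}, assume (C1)--(C3), and let $d=p_c+\rank Z-\rank W$. Then, uniformly in $T$ and $n$,
\begin{equation}\label{eq:rate}
\E(\cAIC)-\cAI=2d+O(T/n).
\end{equation}
\end{theorem}

The integer $d$ is the dimension of the space of $\phi$ for which $X\phi$ lies in the column space of $Z$. The two theorems give the following cases of the original claim.

\begin{corollary}
Under (C1)--(C3), with $T$ and $W$ fixed and $n\to\infty$, Eq.~(\ref{eq:claim}) holds if and only if $d=0$. For Gaussian linear mixed models with known $\tau$, known error covariance and fixed $p_c$, it holds uniformly in $T$ when the cluster sizes are bounded.
\end{corollary}

\section{Counterexamples}\label{sec:examples}

Both examples have $T$ clusters of size $n$, with one RE per cluster. The REs are independent standard normal variables, in the model and in truth.

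\subsection{Gaussian observations}

Let $y_{ti}=\phi+\Psi_t+\varepsilon_{ti}$, with independent standard normal errors and $\phi$ unknown. Then $R=0$, $J=(n+1)I$, every entry of $D$ equals $-n/(n+1)$, and $V=(n+1)/(Tn)$. By (\ref{eq:exact}) and (\ref{eq:a}),
\begin{equation}\label{eq:gauss}
\E(\cAIC)-\cAI=\frac{2n}{n+1}.
\end{equation}
This can be checked directly. The fitted cluster means are $\bar y+\{n/(n+1)\}(\bar y_t-\bar y)$, so the hat matrix has trace $1+(T-1)n/(n+1)$. Half the penalty in (\ref{eq:cAIC}) is $1+Tn/(n+1)$.

As $n\to\infty$, (\ref{eq:gauss}) tends to $2=2d$, so (\ref{eq:claim}) fails for growing clusters. All Taylor expansions are exact in this model. The claim therefore fails even if it is read as holding only up to the neglected Taylor terms.

\subsection{Gamma observations}

For bounded clusters, (\ref{eq:claim}) says that the bias stays bounded as $T\to\infty$. This is the case emphasized by \citet{zheng2024}. Given the REs, let the $y_{ti}$ be independent gamma variables with mean $\exp(\Psi_t)$ and known shape $\kappa\ge1$. Appendix~\ref{app:gamma} shows that, for all $T$ and $n$,
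\begin{equation}\label{eq:gamma}
\cAI-\E(\cAIC)\ge\frac{T}{60\,(n\kappa+1)}.
\end{equation}
Thus the bias grows linearly in $T$ at every fixed cluster size. The example satisfies (C1)--(C3) with $d=0$, so the order $T/n$ in Theorem~\ref{thm:rate} cannot be improved.

\subsection{Comparison with the published simulations}

Both effects are visible in the tables of \citet{zheng2024}. This comparison is a numerical check and plays no part in the proofs.

Their main design has 300 year-age cells, six fixed age effects and a dispersion parameter. In the form of their Eq.~(11), it has $p_c=7$, $\rank Z=300$ and $\rank W=301$, so $d=6$. Their Tables~1 and~2 use the equivalent Eq.~(8), which moves two RE scale parameters into $l_c$. Rescaling the REs leaves the fit, the cAI and the trace in (\ref{eq:cAIC}) unchanged, but here it adds 2 to $p_c$. For highly informative data, the penalty should therefore be too large by a fraction $8/301\approx0.027$. The most informative Gaussian setting in their Table~1 gives $0.027$.

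For gamma data with the strongest interaction, their Table~2 gives relative biases $-0.077$, $-0.042$, $-0.034$ and $-0.017$ at $n\kappa=9$, 15, 15 and 25. After subtracting $8/301$, all four lie between $-1.1/(n\kappa)$ and $-0.9/(n\kappa)$. This matches the sign and order of (\ref{eq:gamma}).

\section{Conclusion}\label{sec:conc}

The criterion (\ref{eq:cAIC}) follows from the estimating equations and the first two moments of the conditional score. Its bias has two parts. The first is at most $2p_c$ and comes from counting twice the directions shared by fixed and random effects. The second is of order $1/n$ per cluster. Under (C1)--(C3), the criterion $\cAIC-2d$ therefore has bias $O(T/n)$. This adjustment matters when candidate models differ in $d$.

Theorem~\ref{thm:rate} has three limitations. It assumes the consistency rates in (C3), which must be checked for each model. It concerns the exact MMLE and not its Laplace approximation. Finally, for bounded clusters its remainder has the same order as the penalty. Eq.~(\ref{eq:gamma}) shows that the last limitation is unavoidable in general, although special families, such as Gaussian models with estimated variances, may admit better bounds.

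\begin{thebibliography}{99}

\bibitem[Donohue et~al.(2011)]{donohue2011}
Donohue, M.~C., R.~Overholser, R.~Xu, and F.~Vaida (2011). Conditional Akaike information under generalized linear and proportional hazards mixed models. {\it Biometrika} 98, 685--700.

\bibitem[Efron(2004)]{efron2004}
Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. {\it Journal of the American Statistical Association} 99, 619--632.

\bibitem[Greven and Kneib(2010)]{greven2010}
Greven, S. and T.~Kneib (2010). On the behaviour of marginal and conditional AIC in linear mixed models. {\it Biometrika} 97, 773--789.

\bibitem[Hodges and Sargent(2001)]{hodges2001}
Hodges, J.~S. and D.~J. Sargent (2001). Counting degrees of freedom in hierarchical and other richly-parameterised models. {\it Biometrika} 88, 367--379.

\bibitem[Hudson(1978)]{hudson1978}
Hudson, H.~M. (1978). A natural identity for exponential families with applications in multiparameter estimation. {\it The Annals of Statistics} 6, 473--484.

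\bibitem[Jiang et~al.(2022)]{jiang2022}
Jiang, J., M.~P. Wand, and A.~Bhaskaran (2022). Usable and precise asymptotics for generalized linear mixed model analysis and design. {\it Journal of the Royal Statistical Society, Series B} 84, 55--82.

\bibitem[Konishi and Kitagawa(1996)]{konishi1996}
Konishi, S. and G.~Kitagawa (1996). Generalised information criteria in model selection. {\it Biometrika} 83, 875--890.

\bibitem[Lian(2008)]{lian2008}
Lian, H. (2008). A note on conditional Akaike information for Poisson regression with random effects. arXiv:0810.2010.

\bibitem[Liang et~al.(2008)]{liang2008}
Liang, H., H.~Wu, and G.~Zou (2008). A note on conditional AIC for linear mixed-effects models. {\it Biometrika} 95, 773--778.

\bibitem[Louis(1982)]{louis1982}
Louis, T.~A. (1982). Finding the observed information matrix when using the EM algorithm. {\it Journal of the Royal Statistical Society, Series B} 44, 226--233.

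\bibitem[Marcinkiewicz and Zygmund(1937)]{mz1937}
Marcinkiewicz, J. and A.~Zygmund (1937). Sur les fonctions ind\'ependantes. {\it Fundamenta Mathematicae} 29, 60--90.

\bibitem[Saefken et~al.(2014)]{saefken2014}
Saefken, B., T.~Kneib, C.-S. van Waveren, and S.~Greven (2014). A unifying approach to the estimation of the conditional Akaike information in generalized linear mixed models. {\it Electronic Journal of Statistics} 8, 201--225.

\bibitem[Vaida and Blanchard(2005)]{vaida2005}
Vaida, F. and S.~Blanchard (2005). Conditional Akaike information for mixed-effects models. {\it Biometrika} 92, 351--370.

\bibitem[Yu and Yau(2012)]{yu2012}
Yu, D. and K.~K.~W. Yau (2012). Conditional Akaike information criterion for generalized linear mixed models. {\it Computational Statistics \& Data Analysis} 56, 629--644.

\bibitem[Zheng and Cadigan(2021)]{zheng2021}
Zheng, N. and N.~Cadigan (2021). Frequentist delta-variance approximations with mixed-effects models and TMB. {\it Computational Statistics \& Data Analysis} 160, 107227.

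\bibitem[Zheng and Cadigan(2023)]{zheng2023}
Zheng, N. and N.~Cadigan (2023). Frequentist conditional variance for nonlinear mixed-effects models. {\it Journal of Statistical Theory and Practice} 17, 1--30.

\bibitem[Zheng et~al.(2024)]{zheng2024}
Zheng, N., N.~G. Cadigan, and J.~T. Thorson (2024). A unifying theory for the evaluation of conditional Akaike information for mixed-effects models. arXiv:2411.14185. Numbering refers to the version dated September 2026.

\end{thebibliography}

\begin{appendices}

\section{Derivation of Eq.~(\ref{eq:exact})}\label{app:exact}

We have $\E'\{\nabla l_j(\Theta')\}=0$. Its $\phi$ block is the marginal score at the MMLE, by differentiation under the integral \citep[Fisher's identity; see][]{louis1982}. Its $\Psi$ block is the integral of the gradient of the posterior density. With $\bar\Theta=\E'(\Theta')$, Eq.~(\ref{eq:r}) therefore gives
\begin{equation}\label{eq:mean}
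\bar\Theta-\Theta_o=M^{-1}(s-b+\bar r).
\end{equation}
The posterior mode satisfies $N\nabla l_j(\hat\Theta)=0$. Also $NM(\Theta'-\hat\Theta)=\Theta'-\hat\Theta$, since this vector has zero $\phi$ block. Subtracting (\ref{eq:r}) at $\hat\Theta$ from (\ref{eq:r}) at $\Theta'$ thus gives
\begin{equation}\label{eq:mode}
N\nabla l_j(\Theta')=\hat\Theta-\Theta'+N(r'-\hat r).
\end{equation}
Apply $\E'$ and use (\ref{eq:mean}) to obtain
\begin{equation}\label{eq:error}
\hat\Theta-\Theta_o=M^{-1}(s-b)+N\hat r+(M^{-1}-N)\bar r.
\end{equation}

By definition, $\cAI+2\,\E\{l_c(\hat\Theta|y)\}=2\,\E\{U(\hat\Theta)\}$ and $\E\{U(\Theta_o)\}=0$. Substitute (\ref{eq:error}) into (\ref{eq:rho}). Since $M$ and $b$ are constant given $u$, the leading term has conditional mean
\begin{align*}
\E\{s^\top M^{-1}(s-b)|u\}&=\tr(M^{-1}\mathcal I)=p_c+q-\tr(M^{-1}P)\\
&=p_c+q-\tr(J^{-1}Q)-a.
\end{align*}
The other terms are the first three terms of $R$. Comparison with (\ref{eq:cAIC}) proves (\ref{eq:exact}).

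With $H=(I,D^\top)^\top$, block inversion gives $M^{-1}-N=HVH^\top$ and $V=(H^\top MH)^{-1}$. Hence $a=\tr(VH^\top PH)$, which is (\ref{eq:a}), and $0\le P\le M$ gives $0\le a\le p_c$. In the Gaussian linear case, $l_c$ is quadratic with Hessian $-\mathcal I$, so $r=0$, $\rho=0$, $\hat Q=Q$ and $\hat J=J$. Thus $R=0$. \hfill$\square$

\section{Derivation of Eq.~(\ref{eq:rate})}\label{app:rate}

By Theorem~\ref{thm:exact}, it suffices to show that $a=d+O(T/n)$ and $\E(R)=O(T/n)$. One matrix lemma handles all the trace terms.

\begin{lemma}\label{lem:matrix}
Let $M=W^\top KW+P$ be positive definite, where $K$ is symmetric, $0\le P\le CI$, and the nonzero singular values of $W$ are at least $c$. Put $G=WM^{-1}W^\top$ and $C_1=C/c^2$. Then, with $\|\cdot\|$ the operator norm,
\[
\|WM^{-1}P^{1/2}\|^2\le C_1\|G\|^2,\qquad 0\le\tr(M^{-1}P)-\dim\ker W\le C_1\tr G.
\]
\end{lemma}

\noindent{\it Proof.} The matrices $M$ and $P$ agree on $\ker W$. So a vector $x$ that is $M$-orthogonal to $\ker W$ is also $P$-orthogonal to it. If $x_0$ is the shortest vector in $x+\ker W$, then
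\[
x^\top Px\le x_0^\top Px_0\le C_1|Wx|^2.
\]
Taking $x=M^{-1}W^\top z$ proves the first claim. For the second, write $M^{-1}=\sum_ix_ix_i^\top$, using an $M$-orthonormal basis that extends a basis of $\ker W$. Each $x_i\in\ker W$ contributes $x_i^\top Px_i=1$ to the trace. The others contribute between $0$ and $C_1\sum_i|Wx_i|^2=C_1\tr G$ in total. \hfill$\square$

\medskip\noindent{\it The trace terms.} Let $K=\diag(K_1,\dots,K_T)$ and $S_t=\nabla L_t(\eta_{o,t})$, so that $\mathcal I=W^\top KW$ and $s=W^\top S$. Put $G=WM^{-1}W^\top$ and $G^0=WNW^\top=ZJ^{-1}Z^\top$. Since $\mathcal I\le M$, we have $cnG^2\le GKG\le G$. Since also $0\le G^0\le G$, both matrices have norm at most $1/(cn)$ and trace $O(T/n)$.

Apply Lemma~\ref{lem:matrix} to $(M,W,P)$, $(J,Z,Q)$ and $(\hat J,Z,\hat Q)$, using (C3) for the last triple. It gives
\[
a=\dim\ker W-\dim\ker Z+O(T/n)=d+O(T/n),
\]
and shows that the trace in (\ref{eq:R}) has mean $O(T/n)$. Because $Q\ge cI$, it also gives
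\begin{equation}\label{eq:prior}
|WM^{-1}v|+|WNv|=O(|v|/n)\quad\text{for every $v$ with zero $\phi$ block.}
\end{equation}

\medskip\noindent{\it Taylor expansion.} From now on $\E$ also averages over a uniformly chosen cluster $t$. Write $x_t=O_2(\epsilon)$ if $\E|x_t/\epsilon|^2$ is bounded. By H\"older's inequality, $O_*$ orders multiply, and a product $O_*(1)\,O_2(1/n)$ has mean $O(1/n)$.

Let $A_t=\nabla^2L_t+K_t$ and $B_t=\E(\nabla^3L_t|u)=O(n)$, both at $\eta_{o,t}$. Put $\xi=GS$ and $\xi^0=G^0S$. For independent centered variables $z_i$ and $j\ge2$, the inequalities of \citet{mz1937} and Minkowski give
\[
\Big(\E\Big|\sum_iz_i\Big|^j\Big)^{2/j}\le C_j\sum_i(\E|z_i|^j)^{2/j}.
\]
Apply this given $u$. The $k\times k$ blocks of $G$ satisfy $\sum_{t'}\|G_{tt'}\|^2\le k\|G\|^2=O(n^{-2})$, and so do those of $G^0$. Hence
\[
S_t,\ A_t,\ \nabla^3L_t(\eta_{o,t})-B_t=O_*(n^{1/2}),\qquad \xi_t,\ \xi^0_t=O_*(n^{-1/2}).
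\]
With $\delta$ and $w$ as in (C3), we have $r(\Theta)=W^\top e-(0,w)$, where $e_t=\nabla L_t(\eta_{o,t}+\delta_t)-S_t+K_t\delta_t$. Also $\rho(\Theta)=\sum_t\rho_t$, where $\rho_t$ is the linearization error of $L_t-\E(L_t|u)$. Let $h_t(x)=A_tx+\frac12B_t[x,x]$, with brackets denoting contraction. At both $\hat\Theta$ and $\Theta'$, Taylor's theorem and (C3) give
\begin{equation}\label{eq:taylor}
e_t=h_t(\delta_t)+O_*(n^{-1/2})=O_*(1),\qquad \rho_t=\tfrac12A_t[\delta_t,\delta_t]+O_*(1/n).
\end{equation}

Let $F$ be either $M^{-1}$ or $N$. By (\ref{eq:prior}), (\ref{eq:taylor}) and $\|WFW^\top\|=O(1/n)$, the cluster components of $WFb$, $WF\hat r$, $WFr'$ and hence $WF\bar r$ are $O_2(1/n)$. Write $\hat\delta$, $\delta'$ and $\bar\delta=\E'(\delta')$ for the values of $\delta$ at $\hat\Theta$, $\Theta'$ and $\bar\Theta$. All three have components $O_*(n^{-1/2})$, and (\ref{eq:mean}) and (\ref{eq:error}) give
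\begin{equation}\label{eq:linear}
\hat\delta_t=\xi_t+O_2(1/n),\qquad \bar\delta_t=\xi_t+O_2(1/n).
\end{equation}
By (\ref{eq:prior}), the terms of $R$ that contain $w$ are $O(|S||w|/n)$. Their mean is $O(T/n)$, since $\E|S|^2=O(Tn)$ and $\E|w|^2=O(T/n)$. Inserting (\ref{eq:taylor}) into (\ref{eq:R}) now yields
\begin{equation}\label{eq:ER}
\frac{\E(R)}{T}=\E\Big\{\tfrac12A_t[\hat\delta_t,\hat\delta_t]+(\xi_t^0)^\top h_t(\hat\delta_t)+(\xi_t-\xi_t^0)^\top\E'h_t(\delta'_t)\Big\}+O(1/n).
\end{equation}

\medskip\noindent{\it The posterior variance.} Since $h_t$ is quadratic, $\E'h_t(\delta_t')=h_t(\bar\delta_t)+\frac12B_t[\Sigma_t]$, where $\Sigma_t$ is the covariance of $\delta'_t$ under $\E'$. Integration by parts in $\Psi$ gives $\E'\{N\nabla l_j(\Theta')(\Theta'-\bar\Theta)^\top\}=-N$. Taking the covariance of (\ref{eq:mode}) with $\Theta'$ therefore shows that
\[
\Sigma_t=G^0_{tt}+\E'\{(WNr')_t(\delta'_t-\bar\delta_t)^\top\}.
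\]
The first term contributes nothing to (\ref{eq:ER}), because $B_t[G^0_{tt}]$ is constant given $u$ and $\xi_t-\xi_t^0$ is centered. The second contributes the mean of a product $O_*(1)\,O_2(1/n)$.

\medskip\noindent{\it Third moments.} By (\ref{eq:linear}), replacing $\hat\delta_t$ and $\bar\delta_t$ by $\xi_t$ changes the remaining terms of (\ref{eq:ER}) by $O_*(1)\,O_2(1/n)$. Thus
\[
\E(R)/T=\E\big\{\tfrac32A_t[\xi_t,\xi_t]+\tfrac12B_t[\xi_t,\xi_t,\xi_t]\big\}+O(1/n).
\]
Given $u$, each term in braces is trilinear in centered sums over independent observations. Only products whose three factors come from the same observation have nonzero mean. The first term therefore has mean $O(n\|G\|^2)=O(1/n)$. The second has conditional mean $O(n\cdot n\sum_{t'}\|G_{tt'}\|^3)=O(1/n)$. Hence $\E(R)=O(T/n)$. \hfill$\square$

\section{Derivation of Eq.~(\ref{eq:gamma})}\label{app:gamma}

Both $\cAI$ and $\cAIC$ add over clusters, so take $T=1$ and $\Psi_o=u$. Let $\nu=n\kappa$ and $Y=\kappa\sum_iy_i$. Up to a term free of $\Psi$, $l_c=-\nu\Psi-Ye^{-\Psi}$. The variable $\Gamma=Ye^{-u}$ is gamma with shape $\nu$ and unit scale, and is independent of $u$. The mode solves
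\[
\lambda:=Ye^{-\hat\Psi}=\nu+\hat\Psi.
\]
Put $\omega=\lambda/(\lambda+1)$ and $x=u-\hat\Psi$. Then $\hat J=\lambda+1$, the penalty in (\ref{eq:cAIC}) is $2\omega$, and $\Gamma\,\partial\hat\Psi/\partial\Gamma=\omega$.

Given $u$, the function $e^x$ of $\Gamma$ is bounded, because $\hat\Psi>-\nu$. Integration by parts in $\Gamma$, as in \citet{hudson1978}, gives $\E\{U(\hat\Psi)\}=\E\{(\nu-\Gamma)e^x\}=\E(\omega e^x)$. Therefore
\[
\cAI-\E(\cAIC)=2\,\E\{\omega(e^x-1)\}.
\]
Given $y$, the density of $x$ is $\pi(x)\propto\exp\{-\lambda(x+e^{-x})-x^2/2\}$. For $x>0$ we have $\pi(x)/\pi(-x)=\exp\{2\lambda(\sinh x-x)\}\ge1$, so $\E(\sinh x|y)\ge0$. Hence
\[
2\,\E(e^x-1|y)\ge2\,\E(\cosh x-1|y)\ge\E(x^2|y)\ge\frac1{\E(\Gamma+1|y)}.
\]
The last step is the Cram\'er--Rao inequality $\E(x^2|y)\,\E\{-(\log\pi)''|y\}\ge1$, with $-(\log\pi)''=\lambda e^{-x}+1=\Gamma+1$. The Cauchy--Schwarz inequality now gives
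\[
\cAI-\E(\cAIC)\ge\E\Big\{\frac{\omega}{\E(\Gamma+1|y)}\Big\}\ge\frac{\{\E(\omega^{1/2})\}^2}{\nu+1}.
\]
Since $Y=\lambda e^{\lambda-\nu}$ and $\nu\ge1$, the event $Y\ge1$ forces $\omega\ge1/2$. Its probability is at least $\Pr(u\ge0)\Pr(\Gamma\ge1)\ge1/(2e)$. The numerator is thus at least $1/(8e^2)>1/60$, which proves (\ref{eq:gamma}).

It remains to check the conditions of Theorem~\ref{thm:rate}. Here $W=Z=Q=I$, $K_t=\nu$ and $w=0$, so (C1) and (C2) hold. The mode exceeds $-\nu$ and lies between $0$ and $u+\log(\Gamma/\nu)$. Hence $e^{|\hat\Psi|}$ and $e^{|x|}$ are $O_*(1)$; for the $j$th moment of $e^{-\hat\Psi}$, use the first bound when $\nu\le2j$ and the second otherwise. The mode equation gives
\[
\nu(e^{-x}-1)=\Gamma-\nu-\hat\Psi e^{-x}=O_*(\nu^{1/2}),
\]
so $|x|\le e^{|x|}|e^{-x}-1|=O_*(n^{-1/2})$. Since the model is correct, $\Psi'-\hat\Psi$ has the same law as $x$. Thus $\delta=O_*(n^{-1/2})$ and $e^{|\delta|}=O_*(1)$ at both $\hat\Psi$ and $\Psi'$. The fourth derivatives in (C3) are at most $(\Gamma+\nu)e^{|\delta|}=O_*(n)$, and $\hat J^{-1}\le e^{|x|}/(\Gamma+1)=O_*(1/n)$. So (C3) holds as well. \hfill$\square$

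\end{appendices}

\end{document}
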